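# Lower Bounds for Variable-Trace TD Learning in Every Finite Irreducible Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy linear TD learning can diverge when the trace parameter λ depends on the state. The known examples each use one small environment, which leaves open whether other environments permit a general trace function. In this work, we give lower bounds that hold in every finite irreducible environment. With a constant discount γ, stability for all features forces the mean squared one-step change in λ to be at most $\frac{40}{3}(1-\gamma)/\gamma$. For reversible chains, and for two-valued traces on any chain, the exact limit is $8(1-\gamma)/(\gamma^2+4(1-\gamma)^2)$ whenever $\gamma\ge2/\sqrt5$. A similar bound covers transition-based discounts and traces. We then study environments in which every trace function is stable at a constant discount. They can change state on at most a $(4+o(1))(1-\gamma)^{3/2}$ fraction of steps as $\gamma\to1$, and both the exponent and the constant are optimal. Finally, the longest horizon at which a given chain has this property is NP-hard to approximate, even within exponential factors.

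## 1 Introduction

Temporal difference (TD) learning trades bias against variance through a trace parameter λ. For constant λ and a constant discount below one, the Bellman operator is a contraction under the on-policy weighting. This gives convergence and an approximation bound for linear features (Tsitsiklis & Van Roy, 1997). Several methods instead choose λ separately in each state (White & White, 2016; Zhao et al., 2020).

The RL task formalism of White (2017) separates the dynamics of the environment from the task, and allows both the discount and the trace to depend on the transition. Its approximation bound covers general traces under the emphatic weighting of Sutton et al. (2016). For the on-policy weighting, Appendix G of that paper gives a sufficient condition for contraction, and a two-state example where contraction fails. Two-state examples of divergence are due to Yu (reported by Ghiassian et al., 2017) and Mahmood (2017). Later work restores stability by reweighting the updates (Anand & Precup, 2021; Chelu et al., 2022).

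All of these examples choose the environment together with the trace. Once dynamics and task are separated, it is natural to hold the dynamics fixed and ask how far the guarantee extends there. One might hope that reversible or rapidly mixing dynamics admit a rich family of trace functions.

We make two main contributions. First, we show that in every finite irreducible environment, every state-based trace that changes quickly along trajectories makes TD diverge for an explicit single feature. The threshold is a root mean squared change of order $\sqrt{1-\gamma}$ per step. We find the best such threshold for reversible chains and for two-valued traces, and give a partial converse. Second, we determine asymptotically how rarely an environment must change state if all traces are to be stable, and show that the precise limit for a given environment is intractable. To our knowledge, these are the first quantitative instability results for variable traces that apply to all environments. Throughout, stability is required for all features, as in the guarantees above. A particular representation, such as a table, may remain stable.

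## 2 Problem formulation

We evaluate a fixed policy π from its own experience, with interest one in every state. The policy induces a transition matrix $P$ on states $\mathcal S$. The discount $\gamma(s,a,s')$ and trace $\lambda(s,a,s')$ take values in $[0,1]$. We assume the following throughout.

- **A1.** The state and action sets are finite.
- **A2.** $P$ is irreducible, with stationary distribution $d$.
- **A3.** Some transition of positive probability has discount less than one.

Let $\langle x,y\rangle=\sum_s d(s)x(s)y(s)$, with norm $\|\cdot\|$. Expectations refer to a stationary transition $(S_0,A_0,S_1)$, whose discount and trace are $\gamma_1$ and $\lambda_1$. For a function $f$ of the state, $f_t=f(S_t)$. The *termination rate* is $\eta=\mathbb E[1-\gamma_1]$, which equals $1-\gamma$ for a constant discount.

A trace is *state-based* if $\lambda(s,a,s')=\lambda(s')$. In that case we write $\Lambda=\operatorname{diag}(\lambda)$ and $B=I-\Lambda$, and define its *variation*

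$$V=\mathbb E[\Delta^2],\qquad \Delta=\lambda(S_1)-\lambda(S_0).$$

### 2.1 Stable traces

Define $(P_\gamma f)(s)=\mathbb E[\gamma_1f_1\mid S_0=s]$ and $(P_{\gamma\lambda}f)(s)=\mathbb E[\gamma_1\lambda_1f_1\mid S_0=s]$. By A2, A3 and the Perron–Frobenius theorem, both have spectral radius less than one. For expected rewards $r_\pi$, the generalized Bellman operator is $v\mapsto r^\lambda+P^\lambda v$, where

$$r^\lambda=(I-P_{\gamma\lambda})^{-1}r_\pi,\qquad P^\lambda=(I-P_{\gamma\lambda})^{-1}(P_\gamma-P_{\gamma\lambda}).$$

The matrix $P^\lambda$ is nonnegative, and $g=P^\lambda v$ is the unique solution of

$$g(s)=\mathbb E\big[\gamma_1\big((1-\lambda_1)v_1+\lambda_1g_1\big)\mid S_0=s\big].\tag{1}$$

Moreover,

$$I-P^\lambda=(I-P_{\gamma\lambda})^{-1}(I-P_\gamma).\tag{2}$$

With a single feature $x:\mathcal S\to\mathbb R$, the TD algorithm is

$$e_t=\gamma_t\lambda_te_{t-1}+x_t,\qquad w_{t+1}=w_t+\alpha_t\big(R_{t+1}+\gamma_{t+1}x_{t+1}w_t-x_tw_t\big)e_t .$$

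Its steady-state mean update direction is $\langle x,r^\lambda\rangle-F(x)w$, where

$$F(x)=\langle x,(I-P^\lambda)x\rangle .$$

We call λ **stable** if $F(x)\ge0$ for all $x$. Equivalently, the TD matrix $X^\top\operatorname{diag}(d)(I-P^\lambda)X$ has positive semidefinite symmetric part for every feature matrix $X$.

Theorem 1 of White (2017) bounds the error of the TD fixed point by $(1-\|P^\lambda\|)^{-1}$ times the best approximation error, provided $\|P^\lambda\|<1$. Instability rules out this bound with any finite factor.

**Proposition 1.** *Suppose $F(x)<0$ for some $x$. Then the following hold.*

1. *$\|P^\lambda\|>1$.*
2. *For some fixed reward function, the error of the TD fixed point is unbounded over single features that have a unique fixed point.*
3. *Suppose also that $\gamma\lambda<1$ on all transitions, the rewards are zero and $w_0\neq0$. Let the step-sizes be nonincreasing and sufficiently small, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Then TD with feature $x$ has $|w_t|\to\infty$ almost surely.*

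The proof is routine and is given in Appendix A.

### 2.2 Safe environments

We call an environment **safe** at a constant discount γ if every transition-based trace is stable. Its **critical horizon** is

$$H(P)=\sup\{1/(1-\gamma):\text{the environment is safe at }\gamma\}.$$

The next lemma shows that this depends only on $P$. It uses the interpretation of $1-\lambda$ as a stopping probability (see Yu et al., 2018).

**Lemma 1.** *An environment is safe at γ if and only if every state-based trace with values in $\{0,1\}$ is stable. Safety at γ implies safety at every smaller discount.*

*Proof.* Fix $x$ and let $v=|x|$. Since $P^\lambda\ge0$, we have $F(x)\ge F(v)$. The right side of (1) is a monotone sup-norm contraction in $g$, and is at most $\gamma P\max(v,g)$. Hence $P^\lambda v\le g^*$, where $g^*$ solves $g^*=\gamma P\max(v,g^*)$. Equality holds for the trace $\lambda(s)=\mathbf 1\{g^*(s)>v(s)\}$. The second claim follows because $g^*$ is nondecreasing in γ. ∎

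## 3 Demonstration in a two-state domain

We begin with the example that will turn out to be extremal. State $a$ has trace 0 and moves to $b$ with probability $\theta\in(0,1]$; otherwise it stays. State $b$ has trace 1 and always returns to $a$. The chain is reversible, with $d\propto(1,\theta)$ and $V=2\theta/(1+\theta)$.

For a constant discount, (1) gives $g(b)=\gamma x(a)$ and $g(a)=\gamma(1-\eta\theta)x(a)$. Therefore

$$(1+\theta)F(x)=\eta(1+\gamma\theta)\,x(a)^2+\theta\big(x(b)^2-\gamma x(a)x(b)\big).$$

Minimizing over $x(b)$ shows that the trace is stable exactly when $\theta(\gamma^2-4\gamma\eta)\le4\eta$.

For $\gamma\le2/\sqrt5$, this allows $\theta=1$, which gives the largest possible variation $V=1$. For $\gamma\ge2/\sqrt5$, the largest stable θ is $4\eta/(\gamma^2-4\gamma\eta)$, and the resulting variation is

$$V^*(\gamma):=\frac{8(1-\gamma)}{\gamma^2+4(1-\gamma)^2}.$$

We show next that no reversible environment, of any size, has a stable trace with more variation.

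## 4 Theoretical properties

### 4.1 Variation bound

The inverse in (2) makes $F$ depend on arbitrarily long paths. We remove it by first choosing the expected eligibility trace ζ (van Hasselt et al., 2021), and then solving for the feature that produces it.

**Lemma 2.** *For $\zeta:\mathcal S\to\mathbb R$, define*

$$x(s)=\zeta(s)-\mathbb E[\gamma_1\lambda_1\zeta_0\mid S_1=s],\qquad u(s)=\zeta(s)-\mathbb E[\gamma_1\zeta_0\mid S_1=s].$$

*The maps $\zeta\mapsto x$ and $\zeta\mapsto u$ are bijections, and $F(x)=\langle u,x\rangle$. If λ is state-based, then*

$$F(x)=\langle u,B\zeta\rangle+\langle u,\Lambda u\rangle.\tag{3}$$

*Proof.* Taking adjoints with respect to $\langle\cdot,\cdot\rangle$, we have $x=(I-P_{\gamma\lambda})^*\zeta$ and $u=(I-P_\gamma)^*\zeta$. Both operators are invertible. By (2), $F(x)=\langle\zeta,(I-P_\gamma)x\rangle=\langle u,x\rangle$. For a state-based trace, $x=B\zeta+\Lambda u$. ∎

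**Theorem 1.** *Let the discount $\gamma\in(0,1)$ be constant, and let λ be state-based and stable.*

*(a) In every environment,*

$$V\le\frac{40}{3}\cdot\frac{1-\gamma}{\gamma}.$$

*(b) Suppose $\gamma\ge2/\sqrt5$, and either $P$ is reversible or λ takes at most two values. Then $V\le V^*(\gamma)$. For every such γ, equality is attained in Section 3.*

*If a state-based trace violates the applicable bound, then $F(x)<0$ for the feature*

$$x(s)=1+k\lambda(s)-\gamma\lambda(s)\big(1+k\,\mathbb E[\lambda_0\mid S_1=s]\big)\in(0,1],$$

*where $k=3\gamma/10$ in (a) and $k=3\gamma/2-1$ in (b).*

*Proof.* Let $0\le k\le\gamma/2$, and apply Lemma 2 with $\zeta=1+k\lambda$. This gives the stated feature, which satisfies $1-\lambda+\lambda\eta(1+k)\le x\le1$.

Set $D=\zeta_1-\gamma\zeta_0=k\Delta+\eta\zeta_0$, so that $u(S_1)=\mathbb E[D\mid S_1]$. By (3) and Jensen's inequality,

$$\begin{aligned}F(x)&\le\mathbb E\big[(1-\lambda_1)\zeta_1D+\lambda_1D^2\big]=\mathbb E\big[D(\zeta_1-\gamma\lambda_1\zeta_0)\big]\\&=k\,\mathbb E\big[\Delta(\zeta_1-\gamma\lambda_1\zeta_0)\big]+\eta\,\mathbb E\big[\zeta_0\zeta_1-\gamma\lambda_1\zeta_0^2\big].\end{aligned}\tag{4}$$

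Because $\lambda_0$ and $\lambda_1$ have the same distribution,

$$\mathbb E[\Delta]=0,\qquad\mathbb E[\lambda_1\Delta]=\tfrac12V,\qquad\mathbb E[\lambda_0\lambda_1\Delta]=-\tfrac13\mathbb E[\Delta^3].$$

The last identity uses $\Delta^3=\lambda_1^3-\lambda_0^3-3\lambda_0\lambda_1\Delta$. Since $\zeta_1-\gamma\lambda_1\zeta_0=1-(\gamma-k)\lambda_1-\gamma k\lambda_0\lambda_1$, we obtain

$$\mathbb E\big[\Delta(\zeta_1-\gamma\lambda_1\zeta_0)\big]=-\tfrac12(\gamma-k)V+\tfrac13\gamma k\,\mathbb E[\Delta^3].$$

For the other term in (4), use $\zeta_0^2\ge1+2k\lambda_0$ and $V\le\mathbb E[\lambda_0+\lambda_1]=2\mathbb E[\lambda_1]$:

$$\begin{aligned}\mathbb E\big[\zeta_0\zeta_1-\gamma\lambda_1\zeta_0^2\big]&\le1-(\gamma-2k)\mathbb E[\lambda_1]-k(2\gamma-k)\mathbb E[\lambda_0\lambda_1]\\&\le1-\tfrac12(\gamma-2k)V.\end{aligned}$$

Together, these give

$$F(x)\le\eta-\tfrac12\big[k(\gamma-k)+\eta(\gamma-2k)\big]V+\tfrac13\gamma k^2\,\mathbb E[\Delta^3].\tag{5}$$

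For (a), take $k=3\gamma/10$ and use $\mathbb E[\Delta^3]\le V$. Then

$$F(x)\le\eta-\big(0.105\gamma^2+0.2\gamma\eta-0.03\gamma^3\big)V\le\eta-\tfrac{3}{40}\gamma V.$$

For (b), we have $\mathbb E[\Delta^3]=0$. In the reversible case, Δ is symmetric. In the two-valued case, $\Delta^3$ is a constant multiple of Δ. Taking $k=\gamma/2-\eta\in[0,\gamma/2]$ in (5) gives

$$F(x)\le\eta-\tfrac18(\gamma^2+4\eta^2)V.$$

In both cases, $F(x)<0$ as soon as $V$ exceeds the stated bound. ∎

| γ | 0.9 | 0.95 | 0.99 | 0.999 |
|---|---|---|---|---|
| Any chain and state-based trace | 1.48 | 0.702 | 0.135 | 0.0133 |
| Reversible chain or two-valued trace | 0.941 | 0.438 | 0.0816 | 0.0080 |

*Table 1: The bounds on $V$ in Theorem 1, rounded.*

The example of White (2017) has $\gamma=0.99$ and $V=0.405$, and Yu's example has $\gamma=0.95$ and $V=1$. Table 1 shows that these numbers alone force instability, whatever the dynamics.

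For reversible chains there is a partial converse, with the same leading constant 8.

**Proposition 2.** *Let $P$ be reversible, let $\gamma\in(0,1)$ be constant, and let $\lambda<1$ be state-based. Then λ is stable if, for every state $s$,*

$$\mathbb E\left[\frac{\Delta^2}{(1-\lambda_0)(1-\lambda_1)}\,\middle|\,S_0=s\right]\le\frac{8(1-\gamma)}{\gamma}.$$

*Proof.* The argument is a Schur test. Let $\beta=1-\lambda$ and

$$\rho=\frac{\beta_0+\beta_1}{2\sqrt{\beta_0\beta_1}}=\sqrt{1+\frac{\Delta^2}{4\beta_0\beta_1}}\le1+\frac{\Delta^2}{8\beta_0\beta_1}.$$

The hypothesis gives $\gamma\,\mathbb E[\rho\mid S_0]\le1$. For any ζ, set $\chi=\sqrt\beta\,\zeta$. By (3) and the symmetry of $(S_0,S_1)$,

$$F(x)\ge\langle u,B\zeta\rangle=\mathbb E[\chi_0^2]-\gamma\,\mathbb E[\rho\chi_0\chi_1]\ge\mathbb E\big[\chi_0^2(1-\gamma\rho)\big]\ge0.\qquad∎$$

Thus a trace on a reversible chain may cover a wide range of values, provided it changes slowly.

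### 4.2 Transition-based discounts and traces

A transition-based trace can fluctuate harmlessly. For example, it may depend on an irrelevant random action. The relevant quantity is its average over the transitions that enter a state. Choose $\ell:\mathcal S\to[0,1]$ so that

$$\ell(s)\,\mathbb E[\gamma_1\mid S_1=s]=\mathbb E[\gamma_1\lambda_1\mid S_1=s].$$

For a state-based trace, we can take $\ell=\lambda$.

**Theorem 2.** *For any transition-based discount and any stable transition-based trace,*

$$\mathbb E\big[\gamma_1(\ell_1-\ell_0)^2\big]\le52\,\mathbb E[1-\gamma_1].$$

*Proof.* Given the transition, draw $J\in\{0,1\}$ with mean $\gamma_1$. Let

$$\zeta=1+\ell/6,\qquad D=\zeta_1-J\zeta_0,\qquad\tilde\lambda=J\lambda_1+(1-J)\ell_1.$$

Then $\mathbb E[\tilde\lambda\mid S_1]=\ell_1$. The functions in Lemma 2 satisfy

$$u(S_1)=\mathbb E[D\mid S_1],\qquad x(S_1)=(1-\ell_1)\zeta_1+\mathbb E[\tilde\lambda D\mid S_1].$$

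Let $\phi(y)=(1-y)(1+y/6)$, and let Ψ be an antiderivative of φ. By Jensen's inequality, $0\le\tilde\lambda\le1$ and stationarity,

$$F(x)\le\mathbb E\Big[\phi(\ell_1)D+D^2-\tfrac16\big(\Psi(\ell_1)-\Psi(\ell_0)\big)\Big].$$

We bound the integrand in two cases.

If $J=1$, then $D=(\ell_1-\ell_0)/6$. Since $\phi'\le-5/6$ on $[0,1]$,

$$\phi(\ell_1)(\ell_1-\ell_0)\le\Psi(\ell_1)-\Psi(\ell_0)-\tfrac5{12}(\ell_1-\ell_0)^2.$$

The integrand is therefore at most $(\frac1{36}-\frac5{72})(\ell_1-\ell_0)^2=-\frac1{24}(\ell_1-\ell_0)^2$.

If $J=0$, the first two terms sum to $(2-\ell_1)(1+\ell_1/6)^2\le2$. The last term is at most $1/6$, because $0\le\phi\le1$.

Hence $0\le F(x)\le\frac{13}6\eta-\frac1{24}\mathbb E[\gamma_1(\ell_1-\ell_0)^2]$. ∎

In an undiscounted episodic task, η is the number of terminations per step. For a stable trace, the squared changes of ℓ within an episode therefore sum to at most 52 on average, however long the episodes are.

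### 4.3 Properties of safe environments

We now return to constant discounts and ask when all traces are stable. Let $\delta(P)=\Pr(S_1\ne S_0)$ be the fraction of steps on which the state changes.

**Corollary 1.** *If $P$ is safe at $\gamma\ge2/\sqrt5$, then $\delta(P)\le2V^*(\gamma)$. In particular, every chain with at least two states has a finite critical horizon, and no chain without self-transitions is safe at any $\gamma\ge0.944$.*

*Proof.* Choose each $\lambda(s)\in\{0,1\}$ by an independent fair coin. The expected variation is $\delta/2$, so some choice has $V\ge\delta/2$. Apply Theorem 1(b). The remaining claims follow from $V^*(\gamma)\to0$ as $\gamma\to1$, from $V^*(0.944)<1/2$, and from Lemma 1. ∎

The number 0.944 cannot be lowered to $2/\sqrt5\approx0.894$, because the two-state cycle is safe there by Section 3 and Lemma 1.

For long horizons, a different feature gives a stronger bound than Corollary 1, and this bound is asymptotically exact.

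**Theorem 3.** *Let $\delta_{\max}(\gamma)$ be the supremum of $\delta(P)$ over all finite irreducible chains that are safe at γ. As $\gamma\to1$,*

$$4(1-\gamma)^{3/2}\le\delta_{\max}(\gamma)\le\big(4+O((1-\gamma)^{1/6})\big)(1-\gamma)^{3/2}.$$

*The implied constant is absolute. The lower bound holds for all $\gamma\ge3/4$, using reversible chains.*

The proof is in Appendix B. It follows that $H(P)\le(1+o(1))(4/\delta)^{2/3}$ as $\delta\to0$, uniformly over chains.

A particular chain can have a much shorter critical horizon. One might try to replace δ by a spectral gap, or another tractable quantity, to obtain a bound that is tight for each chain. Our last result, proved in Appendix C, rules this out unless P = NP.

**Theorem 4.** *Fix any integer $c\ge1$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm approximates $H(P)$ within a factor $2^{m^c}$ for all irreducible $m$-state chains with rational transition probabilities given in binary. This holds even for reversible chains.*

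## 5 Discussion and conclusion

We asked how far the on-policy guarantees for RL tasks extend to variable traces when the dynamics are fixed. Our results are 1) a bound on the variation of a stable trace in any finite irreducible environment, which is exact for reversible chains and for two-valued traces; 2) an extension to transition-based discounts and traces; 3) the sharp asymptotic limit on how often a safe environment can change state; and 4) the hardness of approximating the critical horizon. A method that sets λ by state, and wants a guarantee for all features, must keep λ slowly varying on average or modify the update, for example by emphatic weighting.

Two constants remain undetermined. For irreversible chains with many trace values, the best leading constant in Theorem 1 lies between 8 and 40/3. The discount above which no chain without self-transitions is safe lies between $2/\sqrt5$ and 0.944. We have also not optimized the constant in Theorem 2.

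## A Proof of Proposition 1

**Part 1.** If $F(x)<0$, then $\langle x,P^\lambda x\rangle>\|x\|^2$, so $\|P^\lambda\|>1$.

**Part 2.** By (2), the vector $(I-P^\lambda)\mathbf 1$ is nonnegative and nonzero, so $F(\mathbf 1)>0$. Let $z$ be the first zero of $F$ on the segment from $\mathbf 1$ to $x$. It is nonzero, because $x$ is not a multiple of $\mathbf 1$. Choose the rewards so that $r^\lambda=z$.

For a feature $y$ before $z$ on this segment, the unique TD fixed point has value function $y\,\langle y,z\rangle/F(y)$. Its norm tends to infinity as $y\to z$. The true value function is fixed, and its norm bounds the best approximation error for every feature.

**Part 3.** We have $w_{t+1}=(1-\alpha_ta_t)w_t$, where $a_t=e_t(x_t-\gamma_{t+1}x_{t+1})$. The terms of the trace decay at a uniform geometric rate, so $a_t$ is bounded. Truncating the trace and applying the ergodic theorem for finite chains shows that, almost surely,

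$$\frac1T\sum_{t<T}a_t\to\sum_{j\ge0}\langle x,P_{\gamma\lambda}^j(I-P_\gamma)x\rangle=F(x).$$

The step-sizes are nonincreasing with infinite sum. Summation by parts therefore gives $\sum_{t<T}\alpha_ta_t=(F(x)+o(1))\sum_{t<T}\alpha_t$. If $\alpha_0$ is small enough that $|\alpha_ta_t|\le1/2$ for all $t$, then

$$\log|w_T|\ge\log|w_0|-\sum_{t<T}\alpha_ta_t-\sum_{t<T}\alpha_t^2a_t^2\to\infty.\qquad∎$$

## B Proof of Theorem 3

### B.1 Upper bound

Let $q(s)=1-P(s,s)$. For sets of states $U$ and $W$, define the flow

$$\Phi(U,W)=\Pr(S_0\in U,\ S_1\in W,\ S_0\ne S_1).$$

Then $\delta=\langle\mathbf 1,q\rangle=\Phi(\mathcal S,\mathcal S)$, and stationarity gives $\Phi(\mathcal S,W)=\Phi(W,\mathcal S)$.

**Lemma 3.** *If $P$ is safe at γ, then for all $U$ and $W$ there is a set $C\subseteq W$ such that*

$$\gamma\,\Phi(U,W)\le4\,\big\|(\eta+q)\mathbf 1_{U\setminus C}\big\|\,\Big(2\sqrt{\eta\,d(C)}+4\eta\Big).$$

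*Proof.* Include each state of $W$ in $C$ independently with probability 1/2. Each transition counted in $\Phi(U,W)$ goes from $U\setminus C$ to $C$ with probability at least 1/4. We can therefore fix $C$ with $\Phi(U\setminus C,C)\ge\Phi(U,W)/4$. If $C$ is empty, the claim is trivial.

Otherwise, let $h(s)=\mathbb E[\gamma^\tau\mid S_0=s]$, where $\tau\ge0$ is the first time in $C$. Thus $h=1$ on $C$ and $h=\gamma Ph$ outside $C$. Take $\lambda=0$ and $x=1$ on $C$, and take $\lambda=1$ and $x=h/2$ outside $C$. By (1), $P^\lambda x=\gamma Ph$. With $y=\|h\mathbf 1_{\mathcal S\setminus C}\|$, safety gives

$$0\le F(x)=\langle\mathbf 1,h-\gamma Ph\rangle-\tfrac14y^2=\eta\langle\mathbf 1,h\rangle-\tfrac14y^2\le\eta\,(d(C)+y)-\tfrac14y^2.$$

It follows that $y\le2\sqrt{\eta\,d(C)}+4\eta$.

For $s\notin C$, we have $h(s)\ge\gamma P(s,C)+\gamma(1-q(s))h(s)$. Hence $\gamma P(s,C)\le(\eta+q(s))h(s)$. Multiply by $d(s)$, sum over $U\setminus C$, and apply the Cauchy–Schwarz inequality. ∎

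Now let $P$ be safe. We may assume $\delta\ge\eta^{3/2}$, so that $\eta\le\sqrt\delta\,\eta^{1/4}$. Define

$$W_1=\{s:q(s)>\eta^{1/2}\},\qquad W_2=\{s:q(s)>\eta^{7/6}\}.$$

By Markov's inequality, $d(W_1)\le\delta\eta^{-1/2}$ and $d(W_2)\le\delta\eta^{-7/6}$. We apply Lemma 3 three times. The first two applications show that these sets carry a negligible part of the flow.

**Step 1.** Take $U=\mathcal S$ and $W=W_1$. The norm in the lemma is at most $\eta+\sqrt\delta\le2\sqrt\delta$. The last factor is at most $6\sqrt\delta\,\eta^{1/4}$. Therefore

$$\gamma\Phi(W_1,\mathcal S)=\gamma\Phi(\mathcal S,W_1)\le48\,\delta\,\eta^{1/4}.$$

**Step 2.** Take $U=\mathcal S\setminus W_1$ and $W=W_2$. On $U$ we have $q^2\le\eta^{1/2}q$, so the norm is at most $2\sqrt\delta\,\eta^{1/4}$. The last factor is at most $6\sqrt\delta\,\eta^{-1/12}$. Hence $\gamma\Phi(U,W_2)\le48\,\delta\,\eta^{1/6}$. Adding the flow out of $W_1$ gives

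$$\gamma\Phi(W_2,\mathcal S)=\gamma\Phi(\mathcal S,W_2)\le96\,\delta\,\eta^{1/6}.$$

**Step 3.** Take $U=\mathcal S\setminus W_2$ and $W=\mathcal S$. The norm is at most $\eta(1+\eta^{1/6})\sqrt{1-d(C)}$. Since $2\sqrt{d(C)(1-d(C))}\le1$,

$$\gamma\Phi(\mathcal S\setminus W_2,\mathcal S)\le4\eta^{3/2}(1+\eta^{1/6})(1+4\sqrt\eta).$$

Adding the conclusions of Steps 2 and 3 gives

$$(\gamma-96\eta^{1/6})\,\delta\le4\eta^{3/2}(1+\eta^{1/6})(1+4\sqrt\eta),$$

which proves the upper bound.

### B.2 Matching construction

Let $\gamma\ge3/4$ and $\theta=4\eta^{3/2}/\gamma<1$. On $n\ge1/\eta$ states, let $P=(1-\theta)I+\theta\Pi$, where every entry of Π is $1/n$. This chain is symmetric, and $\delta(P)=\theta(1-1/n)\ge4\eta^{3/2}$.

By Lemma 1, it suffices to check state-based traces with values in $\{0,1\}$. Set $\nu=\eta+\gamma\theta$. In Lemma 2,

$$\zeta=(I-\gamma P)^{-1}u=\nu^{-1}\big(u+4\sqrt\eta\,\Pi u\big).$$

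Let $f=Bu$ and $w=\Lambda u$, with means $\bar f$ and $\bar w$. These functions are supported on complementary sets, of masses $p$ and $1-p$ say. Hence

$$|\bar f\bar w|\le\sqrt{p(1-p)}\,\|f\|\|w\|\le\tfrac12\|f\|\|w\|.$$

Using (3) and $\eta\le\nu$,

$$F(x)=\|w\|^2+\frac{\|f\|^2}{\nu}+\frac{4\sqrt\eta}{\nu}\,\bar f(\bar f+\bar w)\ge\Big(\|w\|-\frac{\|f\|}{\sqrt\nu}\Big)^2\ge0 .$$

Thus $P$ is safe at γ. ∎

## C Proof of Theorem 4

A *perfect code* in a graph is a vertex set that meets every closed neighborhood exactly once. Deciding whether a 3-regular graph has a perfect code is NP-complete (Kratochvíl & Křivánek, 1988; Kratochvíl, 1994). Components can be treated separately, so we assume the graph is connected.

Let the graph have $n$ vertices and adjacency matrix $A$. Set $N=(I+A)/4$ and $P=N^2$. The chain $P$ is symmetric and irreducible, with eigenvalues in $[0,1]$. For a vertex set $C$, consider the trace that is 0 on $C$ and 1 elsewhere. Equation (3) becomes

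$$F(x)=\|u\|^2+\big\langle Bu,\ \gamma P(I-\gamma P)^{-1}u\big\rangle.\tag{6}$$

**Part 1: a perfect code makes $P$ unsafe for every $\gamma>8/9$.** If $C$ is a perfect code, then $d(C)=1/4$ and $N(\mathbf 1-4\mathbf 1_C)=0$. The vector $u=2\cdot\mathbf 1-4\mathbf 1_C$ therefore satisfies $Pu=\mathbf 1$. By (6),

$$F(x)=4-\frac{\gamma}{2(1-\gamma)},$$

which is negative for $\gamma>8/9$.

**Part 2: without a perfect code, $P$ is safe at $8/9$ with a margin.** Let $Z=P(9I-8P)^{-1}$, which is symmetric with eigenvalues in $[0,1]$. At $\gamma=8/9$, equation (6) and $B^2=B$ give

$$F(x)=\|u\|^2+8\langle Bu,Zu\rangle=\|(2Z+2B-I)u\|^2+4\langle u,(Z-Z^2)u\rangle\ge0.$$

This inequality is a case of the bound of Strang (1962) for Jordan products. We need its equality case.

Suppose $F(x)=0$ with $u\ne0$. The second term forces $u=t\mathbf 1+w$ for a scalar $t$ and a vector $w$ with $Nw=0$, so that $Zu=t\mathbf 1$. The first term then forces $u=2t(\mathbf 1-2\mathbf 1_C)$. Thus $t\ne0$ and $w=t(\mathbf 1-4\mathbf 1_C)$. Now $Nw=0$ says that $C$ is a perfect code. If there is no perfect code, the form is therefore positive definite for every $C$.

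To quantify the margin, define

$$Q_M(\zeta)=\langle(I-M)\zeta,(I-\Lambda M)\zeta\rangle.$$

For a reversible chain $P$, Lemma 2 says that $F(x)=Q_{\gamma P}(\zeta)$. Take $M=\frac89P=(I+A)^2/18$. Then 648 times the symmetric matrix of $Q_M$ is a positive definite integer matrix, with norm at most $2592<2^{12}$. Its determinant is at least one, so its least eigenvalue is at least $2^{-12(n-1)}$. Hence, for every $C$,

$$Q_{8P/9}(\zeta)\ge\mu\|\zeta\|^2,\qquad\mu=2^{-12n}.\tag{7}$$

We will also use that, whenever $\|M\|,\|M'\|\le1$,

$$|Q_M(\zeta)-Q_{M'}(\zeta)|\le4\|M-M'\|\,\|\zeta\|^2.\tag{8}$$

**Part 3: amplifying the gap.** For an integer $L\ge1$, set

$$\gamma_0=\tfrac89+\tfrac{\mu}{16},\qquad\varepsilon=2^{-L}\tfrac{\mu}{16},\qquad\vartheta=\tfrac{\varepsilon^4}{64}.$$

Build a chain $\tilde P$ by adding one state $z$. From a vertex, the chain follows $P$ with probability $\gamma_0$, and otherwise moves to $z$. From $z$, it moves to a uniformly random vertex with probability ϑ, and otherwise stays. This chain is irreducible and reversible. Its stationary weights are proportional to $1/n$ on each vertex and $(1-\gamma_0)/\vartheta$ on $z$.

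Suppose there is a perfect code. Set $\lambda(z)=0$ and $x(z)=0$. By (1), the form $F$ for $\tilde P$ at discount γ is then a positive multiple of the form for $P$ at discount $\gamma\gamma_0$. By Part 1, $\tilde P$ is unsafe whenever $\gamma\gamma_0>8/9$. Hence

$$H(\tilde P)\le\frac{\gamma_0}{\gamma_0-8/9}\le\frac{16}{\mu}.$$

Suppose there is no perfect code. Let $\gamma=1-\varepsilon$, and fix any state-based trace with values in $\{0,1\}$. Let $M'$ be block diagonal, equal to $\gamma\gamma_0P$ on the vertices and to γ on $z$.

Since $|\gamma\gamma_0-8/9|\le\mu/16$, equations (7) and (8) show that the vertex block of $Q_{M'}$ has least eigenvalue at least $3\mu/4\ge\varepsilon^2$. The block at $z$ equals $(1-\gamma)(1-\gamma\lambda(z))\ge\varepsilon^2$.

In the stationary norm, the off-diagonal blocks of $\tilde P$ have norm $\sqrt{(1-\gamma_0)\vartheta}$. Therefore $\|\gamma\tilde P-M'\|\le\sqrt\vartheta+\vartheta\le\varepsilon^2/4$. By (8), $Q_{\gamma\tilde P}\ge0$. Lemma 1 shows that $\tilde P$ is safe at γ, so

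$$H(\tilde P)\ge\frac1\varepsilon=2^L\cdot\frac{16}{\mu}.$$

The chain $\tilde P$ has $m=n+1$ states, and each of its entries has $O(n+L)$ bits. With $L=2m^c+1$, the construction takes polynomial time, and an approximation of $H(\tilde P)$ within a factor $2^{m^c}$ distinguishes the two cases. ∎
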